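# A note on matching Sviridenko's algorithm for submodular maximization subject to a knapsack constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sviridenko's algorithm for maximizing a nondecreasing submodular function under a knapsack constraint uses up to $(1+o(1))n^5/12$ function values. Its worst-case guarantee $1-e^{-1}$ is now attainable with $O(n^2)$ values. We prove that no such saving is possible if one competes with its output on each instance. For every fixed $\alpha\in(1-e^{-1},1)$, a randomized value-oracle algorithm that obtains $\alpha$ times the value of this output with probability $1-o(1)$ needs $(1-o(1))n^5/12$ function values in the worst case. We also consider competing with the worst run whose greedy steps may err by a factor $1+\delta$. For sufficiently small $\delta$, integer costs, and a budget bound $B$ between a fixed power of $n$ and $2^{n/\log n}$, this takes $\Theta(n^4\min\{n,\delta^{-1}\log B\})$ function values.

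*Keywords:* Submodular function; Greedy algorithm; Partial enumeration; Query complexity

## 1. Introduction

Let $f$ be a nonnegative, nondecreasing, submodular function on the subsets of an $n$-element set $I$. Given positive integer costs $c_i$ and an integer budget $B$, we study the problem

$$\max\Big\{f(S): S\subseteq I,\ \sum_{i\in S}c_i\le B\Big\}. \tag{1}$$

An algorithm knows the costs and the budget, and learns about $f$ only by evaluating it on sets of its choice, feasible or not. We count only evaluations. The *increment* of an element $i$ at $S$ is $f(S\cup\{i\})-f(S)$, and its *density* is the increment divided by $c_i$.

For a fixed integer $q\ge0$, let $G_q$ be the following algorithm. It uses each feasible $q$-element set as a *seed*, and extends the seed by repeatedly adding a densest element among those that still fit. It returns the best set among these extensions and the feasible sets with fewer than $q$ elements. Its number of evaluations is at most

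$$(1+o(1))\,\frac{n^{q+2}}{2\,q!}. \tag{2}$$

Sviridenko [14], generalizing a result of Khuller et al. [7] on coverage, proves that $G_3$ has performance guarantee $1-e^{-1}$. For $q=3$, the bound (2) is $(1+o(1))n^5/12$.

Later work makes this guarantee much cheaper. Feldman et al. [5] and Kulik et al. [8] prove it for $G_2$. Ene and Nguyen [4] obtain $1-e^{-1}-\varepsilon$ with a nearly linear number of evaluations for fixed $\varepsilon$. Jiang et al. [6] obtain exactly $1-e^{-1}$ with $O(n^2)$ evaluations, and show that deterministic algorithms need $\Omega(n^{4/3})$. Li et al. [9] give linear and nearly linear lower bounds for randomized algorithms.

On a particular instance, however, $G_3$ may do far better than its guarantee. We ask whether a faster algorithm can keep any fixed part of this advantage. This is the aim of lazy evaluation [10], which reproduces the greedy choices, and in an approximate sense of the threshold method [2].

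The closest earlier lower bounds are those of Nemhauser and Wolsey [12]. For unit costs and fixed $B$, they show that $O(n^{q+1})$ evaluations cannot improve on the worst-case ratio of $G_q$. With $B$ fixed, $G_3$ itself makes only $O(n^4)$ evaluations, so such instances cannot account for the fifth power of $n$. Rubinstein and Zhao [13] construct instances on which no efficient algorithm does noticeably better than greedy. Here we need instances on which every faster algorithm does much worse.

In this note, we determine the cost of competing with $G_q$. A *$\delta$-run* of $G_q$ may add any element that fits and whose density is at least $1/(1+\delta)$ times the largest density of an element that fits. Let $\gamma_\delta$ be the smallest value returned by a $\delta$-run on the given instance. Thus $\gamma_0$ is the value of $G_q$ under the least favorable tie-breaking. For each fixed $\alpha\in(1-e^{-1},1)$, we prove the following statements about randomized algorithms.

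* Obtaining $\alpha\gamma_0$ with probability $1-o(1)$ requires the number of evaluations in (2), including its leading constant. Two distinct costs suffice for this (Theorem 1).
* With unit costs and $\log^2 n\le B\le\lambda n$, for a small constant $\lambda>0$, obtaining $\alpha\gamma_0$ takes $\Theta(n^{q+1}B)$ evaluations (Theorem 2).
* For sufficiently small $\delta$ and $n^C\le B\le 2^{n/\log n}$, where $C$ is a constant, obtaining $\alpha\gamma_\delta$ on instances with budget at most $B$ takes $\Theta(n^{q+1}\min\{n,\delta^{-1}\log B\})$ evaluations (Theorem 3).

The condition $\alpha>1-e^{-1}$ is necessary. For $q=3$, the complexity jumps from $O(n^2)$ at $\alpha=1-e^{-1}$, by [6], to order $n^5$ at every larger constant below 1. Theorem 3 shows that the difficulty does not come only from near-ties: for a constant $\delta>0$ and large costs, $\Omega(n^5/\log n)$ evaluations are still needed.

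We borrow four ideas. Hiding an optimal set behind a function of cardinality is due to Nemhauser and Wolsey [12]. Making an arbitrary set function submodular by adding a strictly concave one is a standard device (see [11]). Hidden paths in the cube were used by Aldous [1] to prove lower bounds for local search. Passing bits through greedy choices is familiar from P-completeness proofs [3].

## 2. A hidden solution and its analysis

Our instances contain a valuable set $O$ that cannot be found directly. Each seed leads the greedy algorithm along its own long path, and one of these paths ends in directions to $O$.

Throughout, $q$ and $\alpha\in(1-e^{-1},1)$ are fixed, $n$ is sufficiently large, and logarithms have base 2. Implicit constants may depend on $q$ and $\alpha$. Fix $\eta>0$ such that $1/\eta$ is an integer and $8\eta\le\alpha-(1-e^{-1})$. Then $\eta<1/20$ and

$$\alpha(1-\eta)>1-e^{-1}+6\eta. \tag{3}$$

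We begin with the valuable set. Let $k\ge(q+3)\eta^{-1}\log n$ be an integer, let $P$ be a set of $p=12k/\eta^2$ elements, and let $O$ be a uniformly random $k$-element subset of $P$. Put $\beta=1-1/k$, $r=\lfloor\eta k\rfloor$, and

$$\psi(a)=\begin{cases}\beta^a,&0\le a\le r,\\ \beta^r\big(1-(a-r)/k\big),&r\le a\le k.\end{cases}$$

Let $\tau=1-\psi(k)=1-\beta^r r/k\ge1-\eta$. For $X\subseteq P$, define

$$g(X)=\min\big\{\tau,\ 1-\psi(|X\cap O|)\,\beta^{|X\setminus O|}\big\},\qquad g_0(X)=\min\{\tau,\ 1-\beta^{|X|}\}.$$

**Lemma 1.** *(a) The function $g$ is nondecreasing and submodular, its increments are at most $1/k$, and $g(O)=\tau$.*

*(b) At every $X\subsetneq O$, all elements of $O\setminus X$ have the same increment. It is at least $(1-\eta)/k$, and no element has a larger one.*

*(c) For every fixed $X\subseteq P$, we have $\Pr[g(X)\ne g_0(X)]\le2^{-\eta k}$.*

**Proof.** We have $\psi(a)-\psi(a+1)=\beta^{\min\{a,r\}}/k$. Hence both $\psi(a)$ and $\beta^b$ are nonnegative, nonincreasing, convex sequences. The increments of $1-\psi(a)\beta^b$ in either variable therefore lie in $[0,1/k]$ and do not increase with $a$ or $b$. Truncation at $\tau$ preserves monotonicity and submodularity, which gives (a).

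If $X\subsetneq O$ has size $a$, an element of $O\setminus X$ has increment $\beta^{\min\{a,r\}}/k\ge(1-\eta)/k$. Any other element has increment at most $\psi(a)/k\le\beta^{\min\{a,r\}}/k$. This gives (b).

Bernoulli's inequality yields $\psi(a)\le\beta^a$, so $g_0\le g\le\tau$. If $|X|\ge2k/\eta$, then

$$\beta^{|X|}\le\beta^re^{1-2/\eta}\le\beta^r\eta/2\le\psi(k),$$

and both functions equal $\tau$. If $|X|<2k/\eta$, they can differ only when $|X\cap O|\ge r+1$. This has probability at most $\binom{k}{r+1}(|X|/p)^{r+1}\le(e/6)^{r+1}\le2^{-\eta k}$. $\square$

Next, we describe the paths. A *child* of a set is obtained by adding one element to it. A *maze* of length $L$ on an $m$-element set is a random assignment of values in $[0,1]$ to its subsets of sizes $1,\dots,L$. Its *path* starts at $Z_0=\emptyset$, and $Z_{j+1}$ is the child of $Z_j$ with the largest value. In our mazes this child is unique and has positive value, with probability 1. We call $Z_L$ the *exit*.

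A family of mazes is *$N$-hard* if the probability of querying the exit within $N$ queries to the values is $o(1)$, uniformly over all algorithms. To prove hardness it suffices to consider deterministic algorithms. Following a path of length nearly $m$ takes about $m^2/2$ queries. The next lemma says that almost none of them can be saved.

**Lemma 2.** *Fix $0<\theta<1/12$. The maze of length $L=\lfloor(1-2\theta)m\rfloor$ with independent uniform values in $[0,1]$ is $\lfloor(\frac12-6\theta)m^2\rfloor$-hard as $m\to\infty$.*

**Proof.** Consider an algorithm with this many queries. Call a set *high* if its value exceeds $1-\theta/m$. Call an integer $j$ *crowded* if the algorithm queries more than $m^{3/2}$ sets of size $j$, or more than $m^{1/2}$ high sets of size $j$. Each of the following statements holds with probability $1-o(1)$.

(i) *At most $m^{1/2}+m^{3/4}$ integers are crowded.* Indeed, each new query is high with probability $\theta/m$, so the expected number of high queried sets is at most $m$. By Markov's inequality, it exceeds $m^{5/4}$ with probability $o(1)$.

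(ii) *At most $2\theta m$ of the sets $Z_1,\dots,Z_L$ are high.* Their values are independent, since each is the maximum of a fixed number of fresh uniform values. Each is high with probability at most $\theta$, so Chebyshev's inequality applies.

Now condition on all the queries and answers. The unqueried values remain independent and uniform. Moreover, $Z_0,\dots,Z_j$ depend only on sets of size at most $j$. Hence, if $Z_j$ has no high queried child, each of its unqueried children becomes $Z_{j+1}$ with conditional probability at least

$$\int_{1-\theta/m}^1x^{m-1}\,dx\ge\frac{1-e^{-\theta}}m\ge\frac{\theta}{2m}. \tag{4}$$

Call a set $Z$ with $|Z|\le L-2$ *open* if it has at least $\theta m$ unqueried children, it has no high queried child, and $|Z|+2$ is not crowded. This property is determined by the queries and answers.

Fix a queried set $Y$ of size $L$. We claim that, whenever $Z_j$ is open,

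$$\Pr[Z_{j+2}\not\subseteq Y\mid Z_0,\dots,Z_j]\ge\theta^4/8. \tag{5}$$

A set of size $j+2$ contains at most two children of $Z_j$. So at most $2m^{1/2}/\theta$ children of $Z_j$ have more than $\theta m$ queried children, and at most $2m^{1/2}$ have a high queried child. At least $\theta m/2$ unqueried children of $Z_j$ have neither property. By (4), $Z_{j+1}$ is one of them with probability at least $\theta^2/4$.

Suppose this happens. If $Z_{j+1}\not\subseteq Y$, we are done. Otherwise $Z_{j+1}$ has $m-L\ge2\theta m$ children not contained in $Y$, and at least $\theta m$ of them are unqueried. By (4), the path moves to one of them with probability at least $\theta^2/2$. This proves (5).

If $Z_L=Y$, the whole path stays inside $Y$. Apply (5) successively to the open sets on the path whose indices have a given parity. A union bound over the two parities and over $Y$ shows that the following statement fails with probability at most $2m^2(1-\theta^4/8)^{\theta m/2}=o(1)$.

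(iii) *If the exit is queried, then fewer than $\theta m$ sets on the path are open.*

Suppose that (i)–(iii) hold and the exit is queried. If $Z_j$, $j<L$, has at least $\theta m$ unqueried children, then $Z_j$ is open, or $Z_{j+1}$ is high, or $j+2$ is crowded, or $j=L-1$. There are at most $4\theta m$ such indices. Thus $Z_0,\dots,Z_{L-1}$ have at most $5\theta m^2$ unqueried children in total. The number of all their children is

$$\sum_{j<L}(m-j)\ge\frac{m^2-(m-L)^2}2>\Big(\frac12-\theta\Big)m^2.$$

The algorithm would therefore have made more than $(\frac12-6\theta)m^2$ queries, a contradiction. $\square$

We also need a maze with only two values. In the *binary maze*, $Z_j$ consists of the first $j$ elements of a uniformly random ordering. The sets $Z_1,\dots,Z_L$ have value 1, and all other sets have value 0.

**Lemma 3.** *If $L\le m/4$ and $L\to\infty$, the binary maze is $\lfloor Lm/4\rfloor$-hard.*

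**Proof.** For $j<L$, let $\pi(j,N)$ be the largest probability of querying the exit within $N$ queries when $Z_0,\dots,Z_j$ are given. Put $\pi(L,N)=1$. We show by downward induction on $j$ that

$$\pi(j,N)\le3^{j-L}(1+4/m)^N. \tag{6}$$

We may assume that all queried sets have sizes in $\{j+1,\dots,L\}$. Let $Y_1,\dots,Y_N$ be the queries made when all answers are 0. If $|Y_s|=j+d$, then $Y_s$ lies on the path with probability

$$\binom{m-j}{d}^{-1}\le\frac4m\,3^{-d}.$$

Here we used that $m-j\ge3m/4$ and that successive binomial coefficients in this range grow by a factor of at least 3.

Suppose the algorithm succeeds and its first answer 1 comes at step $s$. Then $Y_s$ is on the path, and either $Y_s$ is the exit or the continuation after the answers $0,\dots,0,1$ queries the exit. This continuation is a fixed algorithm with $N-s$ queries. Dropping the requirement that the earlier answers be 0, and conditioning on $Z_0,\dots,Z_{j+d}$, we bound the probability of this case by $(4/m)3^{-d}\pi(j+d,N-s)$. Therefore

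$$\pi(j,N)\le3^{j-L}\sum_{s=1}^N\frac4m\Big(1+\frac4m\Big)^{N-s}\le 3^{j-L}\Big(1+\frac4m\Big)^N.$$

For $j=0$ and $N\le Lm/4$, inequality (6) gives the bound $(e/3)^L=o(1)$. $\square$

We now give each seed its own maze. The ground set $I$ will contain disjoint sets $V$, $T$ and $P$, where $|T|=2t$ and $t=\lceil q\log n\rceil$. Since $\binom{2t}{t}\ge n^q$, we can assign distinct $t$-element sets $T_U\subseteq T$ to the $q$-element sets $U\subseteq V$. These labels prevent one evaluation from serving two seeds.

For each $U$, take an independent maze $h_U$ of length $L$ on $V\setminus U$, so that $m=|V|-q$. Let $E_U$ be the union of $U$, $T_U$ and the exit of this maze. Its size is $\ell=q+t+L$. Define $h_0:2^I\to[0,1]$ by

$$\begin{aligned}
h_0(U\cup T')&=1&&\text{for }T'\subseteq T_U,\\
h_0(U\cup T_U\cup Z)&=h_U(Z)&&\text{for }Z\subseteq V\setminus U,\ 1\le|Z|\le L,
\end{aligned}$$

and let $h_0=0$ on all other sets.

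Choose a $q$-element set $U^*\subseteq V$ uniformly, independently of $O$ and the mazes, and write $E^*=E_{U^*}$. Let $D\subseteq I\setminus(V\cup T)$ be a set that depends on $O$, to be specified in each construction. Let $h$ agree with $h_0$, except that

$$h(E^*\cup X)=1\qquad\text{for }\emptyset\ne X\subseteq D.$$

Start at $U^*$ and repeatedly pass to a child with the largest value of $h$. By these definitions, we first collect $T_{U^*}$, then follow the path to $E^*$, and then collect $D$. We say that such a sequence *follows $h$*.

**Lemma 4.** *Let the mazes be $N$-hard, and let*

$$f(S)=A\,g(S\cap P)+F\big(S,h(S\cap J)\big),$$

*where $A>0$, the set $J\supseteq V\cup T$, the function $F$, the costs and the budget do not depend on the random choices. Suppose that $F(S,h_0(S\cap J))\le5\eta A$ always holds, and that every feasible set has at most $(1+\eta)k$ elements of $P$. Then a randomized algorithm with at most $Q\le n^{q+2}$ evaluations returns a feasible set of value at least $\alpha(1-\eta)A$ with probability at most*

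$$\frac{Q+1}{N\binom{|V|}{q}}+o(1). \tag{7}$$

**Proof.** Fix the random bits of the algorithm, and count its output as one more query. Run it on

$$f_0(S)=A\,g_0(S\cap P)+F\big(S,h_0(S\cap J)\big).$$

For feasible $S$ and large $k$, we have $g_0(S\cap P)\le1-\beta^{(1+\eta)k}\le1-e^{-1}+\eta$. By (3), $f_0(S)<\alpha(1-\eta)A$. So the algorithm can succeed on $f$ only if this run queries a set on which $f$ and $f_0$ differ.

The run on $f_0$ is independent of $O$ and $U^*$. By Lemma 1(c), it meets a difference between $g$ and $g_0$ with probability at most $(Q+1)2^{-\eta k}=o(1)$. Call a seed $U$ *solved* if some query $S$ satisfies $S\cap(V\cup T)=E_U$. The run meets a difference between $h$ and $h_0$ only if $U^*$ is solved.

Say that $S$ *belongs* to $U$ if $U\subseteq S$ and $S\cap T=T_U$. Each query belongs to at most one seed. Hence at most $(Q+1)/N$ seeds receive more than $N$ queries.

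The value $f_0(S)$ depends on $h_U$ only if $S$ belongs to $U$, and then only through the value of $(S\cap V)\setminus U$. Fix $U$ and all the other mazes. We can simulate the run by querying $h_U$ at $(S\cap V)\setminus U$ whenever $S$ belongs to $U$ and this set has size between 1 and $L$, stopping after $N$ such queries. By hardness, the probability that $U$ is solved and receives at most $N$ queries is $o(1)$.

The expected number of solved seeds is therefore at most $(Q+1)/N+o(1)\binom{|V|}q$. Since $U^*$ is uniform and independent of the mazes and the run, (7) follows. $\square$

## 3. Instances for the exact algorithm and their analysis

Let $I=J=V\cup T\cup P$ and $D=O$. Elements of $V\cup T$ cost 1, and elements of $P$ cost $W$, where $W$ is a positive integer with $\ell\le\eta kW$. The budget is $B=\ell+kW$. Put $\sigma=\ell+k+1$ and $A=2\sigma kW/\eta$, and define

$$\begin{aligned}
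w(S)&=\sigma^2-\big(\max\{\sigma-|S|,0\}\big)^2+h(S),\\
f(S)&=A\,g(S\cap P)+\frac{8\sigma}{\eta}\min\{|S\setminus P|,\ell\}+w(S).
\end{aligned}\tag{8}$$

**Lemma 5.** *The function (8) is nonnegative, nondecreasing and submodular. The conditions of Lemma 4 on $f$ and on the feasible sets hold. Under any tie-breaking, $G_q$ returns a set of value $f(I)\ge(1-\eta)A$.*

**Proof.** The function $h$ takes values in $[0,1]$ and vanishes on sets of size at least $\sigma$. Hence all increments of $w$ lie in $[0,2\sigma]$, and $0\le w\le\sigma^2$. For distinct $i,j\notin S$, consider

$$w(S\cup\{i,j\})-w(S\cup\{i\})-w(S\cup\{j\})+w(S).$$

If $|S|\le\sigma-2$, the quadratic part contributes $-2$ and $h$ contributes at most 2. If $|S|=\sigma-1$, they contribute $-1$ and at most 1. For larger $S$, both contribute 0. Thus $w$ is submodular, and all three terms of $f$ have the required properties.

Since $\ell\le\eta kW$, a feasible set has at most $(1+\eta)k$ elements of $P$. Also $\sigma\le2kW$. With either $h$ or $h_0$, the last two terms of $f$ therefore sum to at most $8\sigma kW+2\sigma kW=5\eta A$.

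Consider the extension of $U^*$. Until it has $\ell$ elements of $V\cup T$, each remaining element of $V\cup T$ has density at least $8\sigma/\eta$. Each element of $P$ has density at most $2\sigma/\eta+2\sigma$, which is smaller. The densities within $V\cup T$ differ only through $h$. So the algorithm follows $h$ to $E^*$.

At a set $E^*\cup X$ with $X\subsetneq O$, elements of $V\cup T$ have density at most $2\sigma$. Elements of $O\setminus X$ have density at least $2\sigma(1-\eta)/\eta>2\sigma$. They are also strictly denser than the elements of $P\setminus O$, by Lemma 1(b) and the definition of $h$. All the chosen elements fit, and the extension ends at $E^*\cup O$. This set maximizes each of the three terms of $f$, so its value is $f(I)\ge A\tau$. $\square$

**Theorem 1.** *Fix $q\ge0$, $\alpha\in(1-e^{-1},1)$ and $\varepsilon>0$. For every sufficiently large $n$, there is a distribution on $n$-element instances of (1), with costs in $\{1,n\}$, that has the following properties.*

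*(a) With probability 1, algorithm $G_q$ returns an optimal solution under any tie-breaking.*

*(b) Any randomized algorithm making at most $Q$ evaluations returns a feasible set of value at least $\alpha$ times the optimum with probability at most*

$$\frac{2\,q!\,Q}{n^{q+2}}+\varepsilon .$$

**Proof.** We may assume that $2q!\,Q\le n^{q+2}$. Choose $\theta\in(0,1/12)$ with $1/(1-12\theta)<1+\varepsilon$. Use (8) with $k=\lceil(q+3)\eta^{-1}\log n\rceil$, $W=n$, and the mazes of Lemma 2. Then $\ell\le n\le\eta kW$, and Lemma 5 gives (a).

The sets $T$ and $P$ have $O(\log n)$ elements, so $|V|=(1-o(1))n$ and

$$N\binom{|V|}q=(1-12\theta-o(1))\frac{n^{q+2}}{2\,q!}.$$

The optimum is at least $(1-\eta)A$, so (7) gives (b). $\square$

For $q\ge1$, the dependence on the success probability is also tight. Fix $x\in(0,1]$ and extend a random fraction $x$ of the seeds. This finds a set of value at least $\gamma_0$ with probability at least $x$, and uses at most $(x+o(1))n^{q+2}/(2q!)$ evaluations.

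**Theorem 2.** *Fix $q\ge0$ and $\alpha\in(1-e^{-1},1)$. There is $\lambda>0$ such that the following holds for $\log^2n\le B\le\lambda n$. The number of evaluations needed to obtain value at least $\alpha\gamma_0$, with probability at least $2/3$ on every $n$-element instance with unit costs and budget $B$, is $\Theta(n^{q+1}B)$.*

**Proof.** Algorithm $G_q$ gives the upper bound. For the lower bound, use (8) with $W=1$, $k=\lceil B/(1+\eta)\rceil$ and $\ell=B-k\le\eta k$. Take binary mazes of length $L=\ell-q-t=\Theta(B)$. For large $n$, the required lower bound on $k$ holds. If $\lambda$ is small enough, then $m\ge n/2$ and $L\le m/4$. By Lemmas 3–5, an algorithm with $Q\le n^{q+2}$ evaluations succeeds with probability $O(Q/(n^{q+1}B))+o(1)$. $\square$

The case $q=0$ says that the $O(nB)$ evaluations of the classical greedy algorithm are necessary in this range.

**Remark.** Theorem 1 also holds for polynomially computable functions with descriptions of polynomial length, still accessed only through their values. Round the maze values up to multiples of $2^{-n}$. Lemma 4 still applies, since the rounding can be made part of $F$. With probability $1-o(1)$, rounding creates no tie along the path of $U^*$.

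Given $O$ and $U^*$, the occurrence of such a tie and the success of the algorithm in its absence are determined by at most $Q+1+n^2$ adaptively read values. We may therefore generate the values from an $n^{q+3}$-wise independent family, namely a random polynomial of degree less than $n^{q+3}$ over the field with $2^n$ elements. Conditioning on the absence of a tie restores (a) and changes (b) by $o(1)$.

## 4. Instances for approximate runs and their analysis

In (8), the correct element wins by a small relative margin. To make it win by a factor exceeding $1+\delta$, we let the increments decay geometrically along the path. The directions to $O$ then appear at a tiny scale. We bring them back to the scale of $g$ through layers of elements whose values grow and whose costs grow faster.

Let $k=\lceil(q+3)\eta^{-1}\log n\rceil$, $\Lambda=48/\eta^3$ and $\delta_0=1/(4\Lambda)$. Note that $k\Lambda=4p/\eta$. Assume for now that $1/n\le\delta\le\delta_0$, and use binary mazes of length $L$. Let $\kappa$ be the power of 2 with $8\delta\le\kappa<16\delta$, so that $\kappa\le1/2$. Put

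$$\rho=1-\kappa,\qquad v=\frac{\kappa^2\rho^{\ell+p}}{32},\qquad d_j=v\Big(\frac34\Big)^j,$$

and let $R$ be the least integer with $v(3/2)^R\ge n$.

Besides $V$, $T$ and $P$, the ground set contains *layers* $0,\dots,R-1$. Layer $j$ consists of elements $a(i,j,b)$ for $i\in P$ and $b\in\{0,1\}$, each of cost $2^j$. Call $a(i,j,b)$ *true* if $b=1$ and $i\in O$, or if $b=0$ and $i\notin O$. Otherwise call it *false*. We regard $P$ as layer $R$, with $O$ as its set of true elements.

Elements of $V\cup T$ cost 1, and elements of $P$ cost $W=\Lambda2^R$. The budget $B_0$ is $kW$ plus the total cost of $I\setminus P$. Let $J$ be the union of $V$, $T$ and layer 0, and let $D$ be the set of the $p$ true elements of layer 0.

The layers interact through a coverage function. For $i\in P$, $1\le j\le R$ and $b\in\{0,1\}$, introduce a point $x(i,j,b)$ of weight $v(3/2)^j$. The element $a(i,j,b)$ covers $x(i,j+1,1-b)$ and, if $j\ge1$, also $x(i,j,b)$. The element $i\in P$ covers $x(i,R,1)$. Let $\varphi(S)$ be the total weight covered by $S$. This function does not depend on $O$.

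For $X\subseteq J$, let

$$y(X)=\rho^{|X|}\Big(1-\frac{\kappa^2}2h(X)\Big),\qquad w(X)=1-\max\Big\{y(X),\ \rho^{\ell+p}\Big(1-\frac{\kappa^2}2\Big)\Big\}.$$

Finally, put $A=\frac52kWd_R$ and

$$f(S)=A\,g(S\cap P)+\varphi(S)+w(S\cap J). \tag{9}$$

**Lemma 6.** *The function (9) is nonnegative, nondecreasing and submodular. The conditions of Lemma 4 on $f$ and on the feasible sets hold, and $\gamma_\delta\ge(1-\eta)A$.*

**Proof.** Let $X\subseteq J$ have size $s$, and let $i,j\in J\setminus X$ be distinct. Then

$$y(X)-y(X\cup\{i\})=\rho^s\Big(\kappa-\frac{\kappa^2}2h(X)+\frac{\rho\kappa^2}2h(X\cup\{i\})\Big)>0 \tag{10}$$

and

$$y(X\cup\{i,j\})-y(X\cup\{i\})-y(X\cup\{j\})+y(X)\ge\rho^s\Big(\kappa^2-\frac{\kappa^2}2(1+\rho^2)\Big)\ge0 .$$

Hence $1-y$ and its truncation $w$ are nonnegative, nondecreasing and submodular. So is $f$.

Since $2^R\ge n$, the cost of $I\setminus P$ is at most $n+2p2^R\le4p2^R=\eta kW$. A feasible set thus has at most $(1+\eta)k$ elements of $P$. The points have total weight at most $6pv(3/2)^R$, and $w\le1\le v(3/2)^R$ with either $h$ or $h_0$. Since $A=(10p/\eta)v(3/2)^R$, we obtain $\varphi+w\le\eta A$.

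It remains to show that every $\delta$-run extends $U^*$ to a superset of $O$, whose value is at least $A\tau$. As long as fewer than $k$ elements of $P$ have been chosen, every element fits. We divide the extension into stages $0,\dots,R$.

*Stage 0.* We claim that the run follows $h$ until it reaches $E^*\cup D$. Suppose it has done so up to a set $X$ of size $s<\ell+p$. The truncation does not affect $X$ or its children. Put $z=\rho^s(\kappa-\kappa^2h(X)/2)$, so that $0<z\le\kappa\rho^s$.

Some element $i\in J$ has $h(X\cup\{i\})=1$. By (10), each such element has density at least $z+\kappa^2\rho^s/4$. Every other element of $J$ has density at most $z+\frac32v$. An element of layer $j\ge1$ always has density at most $2.6\,d_j<2v$. Thus all competitors have density at most $z+\kappa^2\rho^s/16$. The claim follows from

$$\frac{z+\kappa^2\rho^s/4}{z+\kappa^2\rho^s/16}\ge\frac{1+\kappa/4}{1+\kappa/16}>1+\frac\kappa8\ge1+\delta .$$

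At $E^*\cup D$ the function $w$ attains its maximum, so it contributes nothing to later increments.

*Stage $j$, for $1\le j\le R$.* Assume inductively that, when the stage begins, the solution contains all true elements of the layers below $j$, no false element of layer $j-1$, and no element of layers $j,\dots,R$. This holds for $j=1$. The stage ends when all true elements of layer $j$ have been chosen.

We show, one step at a time, that during this stage the run adds only true elements of layer $j$, elements of layers at most $j-2$, and elements of $V\cup T$. This also establishes the assumption for the next stage. Elements of the last two kinds cover no point $x(i,j',b)$ with $j'\ge j$, so they do not affect the following estimates.

First let $j<R$. Both points of a missing true element of layer $j$ are uncovered, so its density is $\frac52d_j$. The elements we must exclude satisfy these bounds.

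* A false element $a(i,j,b)$ has $x(i,j,b)$ already covered by the true element $a(i,j-1,1-b)$. Its density is at most $\frac32d_j$.
* A false element $a(i,j-1,b)$ can gain only the point $x(i,j,1-b)$, for the same reason or because $j=1$. Its density is at most $\frac32d_{j-1}=2d_j$.
* An element of a layer above $j$ has density at most $2.6\,d_{j+1}<2d_j$.

Since $5/4>1+\delta$, none of these elements can be chosen.

Now let $j=R$. By Lemma 1(b), each missing element of $O$ has density $z'+d_R/\Lambda$, where $z'$ is the contribution of $g$ and

$$2d_R\le\tfrac52(1-\eta)d_R\le z'\le\tfrac52d_R .$$

For $i\in P\setminus O$, the point $x(i,R,1)$ is already covered by $a(i,R-1,0)$, so $i$ has density at most $z'$. A false element of layer $R-1$ has density at most $2d_R\le z'$. The missing elements of $O$ therefore win by a factor of at least $1+2/(5\Lambda)>1+\delta$. Hence the run collects all of $O$. $\square$

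**Theorem 3.** *Fix $q\ge0$ and $\alpha\in(1-e^{-1},1)$. There are constants $\delta_0,C>0$ such that the following holds for $0<\delta\le\delta_0$ and $n^C\le B\le2^{n/\log n}$. The number of evaluations needed to obtain value at least $\alpha\gamma_\delta$, with probability at least $2/3$ on every $n$-element instance of (1) with budget at most $B$, is*

$$\Theta\Big(n^{q+1}\min\Big\{n,\ \frac{\log B}{\delta}\Big\}\Big).$$

**Proof.** For the lower bound we may assume that $\delta\ge1/n$. Indeed, for smaller $\delta$ we have $\gamma_\delta\ge\gamma_{1/n}$, and the minimum still equals $n$.

Use (9) with $L=\lfloor\lambda\min\{n,\delta^{-1}\log B\}\rfloor$, where $\lambda>0$ is a small constant. We have $p,t=O(\log n)$, $\kappa\ge1/n$ and $\log(1/\rho)\le2\kappa$. Therefore

$$R=O(\log n+\delta L)=O(\log n+\lambda\log B),$$

with implicit constants independent of $\lambda$ and $C$. Consequently,

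$$\log B_0\le\log(2kW)=O(\log n+\lambda\log B),\qquad 2pR=O(\log^2n+\lambda n).$$

Choose $\lambda$ small and $C$ large. Then $B_0\le B$, and we can choose $|V|$ so that $|I|=n$, $m\ge n/2$ and $L\le m/4$. Also $L\to\infty$. By Lemmas 3, 4 and 6, an algorithm with $Q\le n^{q+2}$ evaluations succeeds with probability $O(Q/(n^{q+1}L))+o(1)$. This proves the lower bound.

For the upper bound, $G_q$ itself uses $O(n^{q+2})$ evaluations. The other term comes from the threshold method of Badanidiyuru and Vondrák [2], as follows. Let $M$ be the largest value of a feasible singleton. If there is none, or if $M=0$, the problem is trivial. Since costs are at least 1, an element that fits has density at most $M$.

For each seed, use the thresholds $M(1+\delta)^{-j}$, $j=0,1,\dots$, ending with the first one that is at most $(1-\alpha)M/B$. For each threshold, scan the elements and add every one that fits and whose current density reaches the threshold. By submodularity, after a scan no remaining element that fits has density above that threshold. So every addition is allowed in a $\delta$-run, and completing the extension after the last scan would gain at most $(1-\alpha)M$.

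Return the best set among these extensions, the feasible sets with fewer than $q$ elements, and the feasible singletons. Its value $z$ satisfies

$$\gamma_\delta\le z+(1-\alpha)M\le(2-\alpha)z\le z/\alpha .$$

There are $O(n^q)$ seeds and $O(\delta^{-1}\log B)$ scans for each. Hence $O(n^{q+1}\delta^{-1}\log B)$ evaluations suffice. $\square$
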